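\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}
\begin{frontmatter}
\title{Sparsity threshold and exact error exponent of regularized debiased spectral clustering in multi-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Regularized debiased spectral clustering (RDSoS) detects communities in a network with $n$ nodes and $T$ layers from a regularized Laplacian of the sum of squared adjacency matrices. In the multi-layer stochastic block model with sparsity $\rho$, its known error bound is $O(\log(n+T)/d+n^{-2})$, where $d=n^2\rho^2T$. For a fixed number of balanced communities, we show that the method works once $d$ exceeds a constant multiple of $\log(nT)/\log(T\log n)$, and that it loses an entire community below a smaller multiple. With polynomially many layers it is therefore consistent if and only if $d\to\infty$, whereas its unnormalized counterpart fails for $d\ll\sqrt{\log n/\log\log n}$. Above the threshold the error is exponentially small. We identify the exponent, including its leading constant, and obtain the sharp threshold for exact recovery by RDSoS. The exponential bound extends to the degree-corrected model. No trimming or refinement step is used.
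\end{abstract}
\end{frontmatter}

\section{Introduction}
A multi-layer network records several kinds of relation on one set of nodes, and community detection asks for a partition shared by all layers. The standard model is the multi-layer stochastic block model (MLSBM), with $n$ nodes, $T$ layers and edge probabilities at most $\rho$. Assortative and dis-assortative layers can cancel when they are added. Lei and Lin \cite{LL} therefore cluster the eigenvectors of $S$, the sum of the squared adjacency matrices with its diagonal deleted. Qing \cite{Q} normalizes $S$ by regularized row sums, in the manner of \cite{QR}, and calls the method RDSoS. For a fixed number of balanced communities, the main theorem of \cite{Q} bounds its clustering error by
\begin{align}\label{old}
O\Big(\frac{\log(n+T)}{d}\Big)+O\Big(\frac1{n^2}\Big),\qquad d=n^2\rho^2T.
\end{align}

Table \ref{tab} lists the closest guarantees. Xie \cite{X} proves exact recovery for a bias-corrected embedding when $d\gg\log^2n$, $T$ is at most polynomial in $n$, and every layer is well conditioned. Bhattacharyya and Chatterjee \cite{BC} state a bound of order $(n\rho T)^{-1/2}$ after pruning high-degree nodes from $S$. Some condition on $d$ is implicit there, since almost all rows of $S$ vanish when $d\to0$. Zhou and Zhu \cite{ZZhu} study least squares fitting, and Braun \cite{B} proves exact recovery from the analogue of $S$ in bipartite graphs. Lei, Zhang and Zhu \cite{LZZ} give low-degree evidence that no polynomial-time method succeeds when $d\le\frac14(\log n)^{-2.8}$. For one layer, Zhang \cite{Z} finds the exact error exponent of spectral clustering on a trimmed adjacency matrix.

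\begin{table}[h!]
\footnotesize\centering
\caption{Guarantees for spectral methods built on $S$. The quantities $h$ and $r$ are defined in (\ref{hr}).}\label{tab}
\begin{tabular}{lll}
\hline
Reference&Sparsity condition&Error\\
\hline
\cite{LL}&$d\gtrsim\log(n+T)$, $n\rho=O(1)$&leading term $\log(n+T)/d$\\
\cite{Q}&$d\ge\log(n+T)$&$O(\log(n+T)/d+n^{-2})$\\
\cite{X}&$d\gg\log^2n$&$0$\\
This work&$d\gtrsim h$ (also necessary)&$e^{-cr}$, hence $0$ when $r\gtrsim\log n$\\
\hline
\end{tabular}
\end{table}

These results leave open whether RDSoS needs the logarithm in (\ref{old}), how small its error really is, and whether its normalization brings any provable gain. The answers are governed by
\begin{align}\label{hr}
h=\frac{\log(nT)}{\log(T\log n)}\qquad\text{and}\qquad r=\frac{d}{1+n\rho}.
\end{align}
Our contributions are as follows.
\begin{enumerate}
\item If $d\ge Ch$, the errors of RDSoS and of its degree-corrected version are at most $e^{-cr}$ (Theorems \ref{upper} and \ref{dc}).
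\item If $d\le ch$, RDSoS fails. The estimator of \cite{LL} also fails up to $d\asymp\sqrt{\log n/\log\log n}$, however many layers there are (Theorem \ref{lower}).
\item When the connectivity probabilities are comparable and $d/h\to\infty$, the error of RDSoS is $e^{-(1+o(1))J}$ for an explicit $J\asymp r$, until exact recovery sets in at $J=\log n$ (Theorem \ref{sharp}).
\end{enumerate}

Throughout, $n\ge16$, so that $1\le h\le\log n/\log\log n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $'$ for transposition, and $\one_X$ for the indicator vector of a set $X$.

\section{Multi-layer stochastic block model}
\begin{defin}\label{model}
(\textbf{MLSBM}) Let $\mathcal C_1,\dots,\mathcal C_K$ partition $[n]$, with sizes $n_k$, label vector $\ell$ and membership matrix $Z\in\{0,1\}^{n\times K}$. For $l\in[T]$ let $\tilde B_l\in[0,1]^{K\times K}$ be symmetric, and put $B_l=\rho\tilde B_l$ and $\Omega_l=ZB_lZ'$, where $\rho\in(0,1]$. The symmetric matrices $A_l$ have independent entries $A_l(i,j)\sim\mathrm{Bernoulli}(\Omega_l(i,j))$, $i\le j$.
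\end{defin}
As in \cite{Q}, loops are allowed. The proofs also cover $A_l(i,i)=0$. The clustering error of an estimated partition $\mathcal E_1,\dots,\mathcal E_K$ is
\[
\hat f=\min_\pi\max_{k\in[K]}\frac{|\mathcal C_k\triangle\mathcal E_{\pi(k)}|}{n_k},
\]
where $\pi$ runs over the permutations of $[K]$. If the best matching of labels misclassifies $N$ nodes, then $N/n\le\hat f\le N/\min_kn_k$.

\subsection{The RDSoS algorithm}
The algorithm of \cite{Q} has three steps.
\begin{enumerate}
\item Let $S$ be $\sum_lA_l^2$ with its diagonal set to zero. Let $D_i=\sum_jS(i,j)$ and $\bar D=\sum_iD_i/n$.
\item Form $L_\tau=D_\tau^{-1/2}SD_\tau^{-1/2}$, where $D_\tau=\mathrm{diag}(D_i+\tau)$. Let $\hat U$ hold orthonormal eigenvectors for the $K$ eigenvalues of largest magnitude.
\item Return a partition of the rows of $\hat U$ that minimizes the K-means objective.
\end{enumerate}
Unless stated otherwise, $\tau=\nu\bar D$ for a fixed $\nu>0$. The default in \cite{Q} is $\nu=1/10$. By $\tau=\infty$ we mean that $S$ replaces $L_\tau$, which gives the estimator of \cite{LL}. Equal rows receive equal labels. If $\mathrm{rank}(S)<K$, the embedding is not determined and we set $\hat f=1$.

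\subsection{Consistency of RDSoS in MLSBM}
We use the structural conditions under which \cite[Corollary 1]{Q} states (\ref{old}), with a constant $c_0\in(0,1)$.
\begin{assum}\label{a1}
$K\ge2$ is fixed and $n_k\ge c_0n$ for every $k$.
\end{assum}
\begin{assum}\label{a2}
The smallest eigenvalue of $\sum_l\tilde B_l^2$ is at least $c_0T$.
\end{assum}
Positive constants $c,C$ may change from line to line. They depend only on $K,c_0,\nu$ and on any parameters shown as subscripts.

\begin{thm}\label{upper}
Under the MLSBM with Assumptions \ref{a1} and \ref{a2}, if $n\ge C$ and $d\ge Ch$, then
\[
\hat f_{RDSoS}\le\exp\Big(-\frac{c\,n^2\rho^2T}{1+n\rho}\Big)
\]
with probability at least $1-e^{-cr}-n^{-2}$. In particular, if $r\ge C\log n$, then $\hat f_{RDSoS}=0$ with probability at least $1-2n^{-2}$.
\end{thm}
Since $r\ge\sqrt d/2$, this bound decays faster than every power of $d$. When $n\rho=O(1)$, recovery is already exact at the order of sparsity where (\ref{old}) first becomes nontrivial.

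The proof has two parts. Lemma \ref{conc} shows that $L_\tau$ concentrates, by combining a global discrepancy bound with the sparsity of small sets, in the spirit of \cite{FO,LLV}. Lemma \ref{lin} linearizes all but an exponentially small fraction of the rows of $\hat U$. It builds on the leave-one-out method \cite{AFWZ} and on Zhang's idea of truncation \cite{Z}, which we apply to every term of a Neumann series.

The next theorem shows that the order $h$ cannot be lowered.
\begin{thm}\label{lower}
Consider the MLSBM with Assumptions \ref{a1} and \ref{a2}, and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $1\le d\le c_\eta h$, then with probability at least $1-\eta$ we have $\hat f_{RDSoS}\ge1-\eta$ for all $\tau\in[\nu\bar D,\infty]$.
\item[(b)] If $1\le d\le c_\eta\sqrt{\log n/\log\log n}$, the same holds for all $\tau\in[\log^2n,\infty]$.
\item[(c)] If $\rho\le1/2$, then $\EE\hat f_{RDSoS}\ge c_0e^{-4d}$.
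\end{enumerate}
\end{thm}
The reason for (a) is that some node has degree of order $h$ in some layer. Its neighbours form a clique in $S$, and normalization does not remove the eigenvalue of a clique. Part (b) comes from stars in $S$, as for sparse adjacency matrices \cite{KS}.

If $T\ge n^\eps$, then $h\le1+1/\eps$. Theorems \ref{upper} and \ref{lower}(c) therefore give a criterion without any logarithm.
\begin{cor}\label{poly}
Under Assumptions \ref{a1} and \ref{a2}, let $n\to\infty$ with $T\ge n^\eps$ for a fixed $\eps>0$. Then $\hat f_{RDSoS}\to0$ in probability if and only if $n\rho\sqrt T\to\infty$.
\end{cor}

\textbf{(Choice of $\tau$)} Suppose that $T\ge n^\eps$ and $1\ll d\ll\sqrt{\log n/\log\log n}$. RDSoS is then consistent with its default regularizer, while every $\tau\in[\log^2n,\infty]$ fails. This proves the advantage over large $\tau$ that \cite{Q} argues heuristically, and it separates RDSoS from the estimator of \cite{LL}.

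\begin{rem}
We do not use the concentration lemmas of \cite{Q}. Lemma 4 there applies Bernstein's inequality to the products $A_l(i,m)A_l(j,m)$, which share factors. This dependence matters when $n\rho$ is large, and it accounts for the factor $1+n\rho$ in $r$.
\end{rem}

\subsection{Error exponent of RDSoS in MLSBM}
Let $\varphi_1,\dots,\varphi_K$ be the rows of $\Phi=\sum_l(B_lZ'Z)^2$, and put $\bar\tau=\nu\sum_kn_k\|\varphi_k\|_1/n$. For a row vector $y\in\mathbb R_+^K$ define $F(y)\in\mathbb R^K$ by
\[
F(y)_k=\sqrt{\frac{n(\|\varphi_k\|_1+\bar\tau)}{n_k(\|y\|_1+\bar\tau)}}\;(y\Phi^{-1})_k,\qquad\text{and let }\mu_k=F(\varphi_k).
\]
Define the compound Poisson cumulant functions and their conjugates
\[
\Lambda_k(t)=\sum_{l\in[T]}\sum_{j\in[K]}n_jB_l(k,j)\Big[\exp\Big(\sum_{j'\in[K]}n_{j'}B_l(j,j')(e^{t_{j'}}-1)\Big)-1\Big],\qquad
\Lambda_k^*(y)=\sup_{t\in\mathbb R^K}\{\langle t,y\rangle-\Lambda_k(t)\},
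\]
and set
\[
J=\min_{k\ne j}\ \inf\big\{\Lambda_k^*(y):\ y\in\mathbb R^K_+,\ \|F(y)-\mu_j\|\le\|F(y)-\mu_k\|\big\}.
\]
\begin{thm}\label{sharp}
Under the MLSBM with Assumptions \ref{a1} and \ref{a2}, suppose that all entries of the $\tilde B_l$ are at least $c_0$. Let $n\to\infty$, $\rho\to0$ and $d/h\to\infty$. Then $J\asymp r$, and for every fixed $\eps\in(0,1)$ the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $\hat f_{RDSoS}\le e^{-(1-\eps)J}$. If $J\ge(1+\eps)\log n$, then $\hat f_{RDSoS}=0$.
\item[(b)] If $J\le(1-\eps)\log n$, then $\hat f_{RDSoS}\ge e^{-(1+\eps)J}$, so recovery is not exact.
\end{enumerate}
\end{thm}
The exponent is simplest in the two-block model with unknown layer types studied in \cite{LZZ}.
\begin{cor}\label{two}
Let $K=2$, $n_1=n_2$, and fix $\beta\in(0,1)$. In layer $l$ let the within- and between-community probabilities be $\alpha(1+s_l\beta)/n$ and $\alpha(1-s_l\beta)/n$, with arbitrary signs $s_l=\pm1$. Then
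\[
J=\alpha T\sup_{t\ge0}\Big\{1-e^{\alpha(\cosh t-1)}\big[\cosh(\alpha\beta\sinh t)-\beta\sinh(\alpha\beta\sinh t)\big]\Big\}.
\]
Moreover $J\sim\alpha^2T(1-\sqrt{1-\beta^4})$ as $\alpha\to0$, and $J\sim\alpha T(1-\sqrt{1-\beta^2})$ as $\alpha\to\infty$.
\end{cor}
The last expression is the Chernoff exponent for testing one label when all other labels and all $B_l$ are known; compare \cite{ZZ,PC}. In the setting of Theorem \ref{sharp}, RDSoS attains it whenever $\alpha\to\infty$, without knowing the signs.

\section{Multi-layer degree-corrected stochastic block model}
\begin{defin}
(\textbf{MLDCSBM}) In Definition \ref{model}, take $\Omega_l=\Theta Z\tilde B_lZ'\Theta$ with $\Theta=\mathrm{diag}(\theta)$ and $\theta\in(0,1]^n$.
\end{defin}
The DC-RDSoS algorithm of \cite{Q} scales each nonzero row of $\hat U$ to unit length before K-means. The following result replaces the bound (\ref{old}) in \cite[Corollary 2]{Q}.
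\begin{thm}\label{dc}
Under the MLDCSBM with Assumptions \ref{a1} and \ref{a2}, suppose that $c_0\sqrt\rho\le\theta(i)\le\sqrt\rho$ for all $i$. If $n\ge C$ and $d\ge Ch$, then $\hat f_{DC-RDSoS}\le e^{-cr}$ with probability at least $1-e^{-cr}-n^{-2}$.
\end{thm}

\section{Conclusion}
\subsection{Key findings}
The sparsity threshold of RDSoS is $d\asymp h$. Above it the error is exponentially small, with a compound Poisson exponent. When there are many layers, the regularized normalization strictly enlarges the range of consistency.
\subsection{Limitations and future works}
The constants in Theorems \ref{upper} and \ref{lower}(a) do not match. Unlike the general bounds in \cite{Q}, ours do not track growing $K$, vanishing community proportions or unbounded degree heterogeneity. Our failure probability $e^{-cr}+n^{-2}$ can also exceed the $o(1/(n+T))$ stated there. Theorems \ref{lower} and \ref{sharp} concern RDSoS only, and their analogues for DC-RDSoS remain open.

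\appendix
\section{Proofs}
We work in the model of Theorem \ref{dc}, which contains the MLSBM, and assume $d\ge1$ except in Theorem \ref{lower}(c). Put $a=n\rho$ and $b=1+a$. Then $a\le\sqrt d$, $b\le2\sqrt d$ and $r=d/b\ge\sqrt d/2$.

A \emph{wedge} is a tuple $(l,i,m,j)$ with $i\ne j$ and $A_l(i,m)A_l(m,j)=1$. Thus $S(i,j)$ counts the wedges from $i$ to $j$. Let
\[
\kappa_{lm}=\sum_jA_l(m,j),\qquad Q_i=\sum_l\kappa_{li}(\kappa_{li}-1),\qquad G_i=\sum_l\kappa_{li}1\{\kappa_{li}\ge2\}.
\]
Standard inequalities, the events $\cH\supseteq\cH_s$, and Lemmas \ref{glob} and \ref{row} are in \ref{useful}, which does not depend on this appendix.

Let $\cS=\sum_l\Omega_l^2$, with row sums $\mathcal D_i$. Put $\bar\tau=\nu\sum_i\mathcal D_i/n$, $w_i=D_i+\tau$, $\bar w_i=\mathcal D_i+\bar\tau$ and $\mathcal D_\tau=\mathrm{diag}(\bar w_i)$. We have $\cS=\Theta ZHZ'\Theta$ with $H=\sum_l\tilde B_lZ'\Theta^2Z\tilde B_l\succeq c\rho nT\,I$. Hence $\cS$ is positive semidefinite of rank $K$, and
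\begin{align}\label{pop}
0\le\cS(i,j)\le d/n,\qquad\lambda_K(\cS)\ge cd,\qquad cd\le\bar\tau\le\bar w_i\le Cd.
\end{align}
Let $\mathcal L=\mathcal D_\tau^{-1/2}\cS\mathcal D_\tau^{-1/2}$, and let $U$ be $\mathcal D_\tau^{-1/2}\Theta Z$ with its columns scaled to unit length. Then $\mathcal L=U\Sigma U'$ with $cI\preceq\Sigma\preceq CI$, and the nonzero entries of $\sqrt nU$ lie in $[c,C]$. Define
\[
P=D_\tau^{-1}S,\qquad\cP=\mathcal D_\tau^{-1}\cS,\qquad E=P-\cP,\qquad V=\sqrt{nd}\,\mathcal D_\tau^{-1/2}U,\qquad\|x\|_*^2=\frac1{nd}\sum_iw_ix_i^2.
\]
We use $\|\cdot\|_*$ also for the induced operator norm. The matrices $P$ and $\cP$ are nonnegative with row sums at most one, $V$ has bounded entries, and $\cP V=V\Sigma$. Whenever $\tau\ge cd$,
\begin{align}\label{smooth}
\|\cP x\|_\infty\le C\|x\|_1/n\le C\|x\|/\sqrt n\le C\|x\|_*.
\end{align}

\begin{lem}\label{conc}
Let $\eps>0$, $n\ge C_\eps$ and $d\ge C_\eps h$. With probability at least $1-3n^{-3}$,
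\[
\max_{l,m}\kappa_{lm}\le\eps d,\qquad|\tau-\bar\tau|\le\eps d,\qquad\sum_i|w_i-\bar w_i|\le\eps nd,\qquad\|L_\tau-\mathcal L\|\le\eps,\qquad\|E\|_*\le\eps.
\]
\end{lem}
\begin{proof}
Choose the positive constants $\eps_1,\beta_0,1/R,\eps_2,\eps_3,1/C_\eps$ in this order, each small in terms of $\eps$ and its predecessors. Put $\Delta=\eps_3d$. We may assume $\Delta\ge20b$.

\emph{Step 1: degrees.} We have $hT\ge T\log n/\log(T\log n)\ge\sqrt{T\log n}$, so $\Delta/(ea)=\eps_3\sqrt{dT}/e\ge(T\log n)^{1/4}$. By (\ref{tail}),
\[
\PP(\kappa_{lm}>\Delta)\le(T\log n)^{-\Delta/4}=(nT)^{-\Delta/(4h)}\le(nT)^{-4}.
\]
So all degrees are at most $\Delta$, except with probability $n^{-3}$. On that event, for every $X\subseteq[n]$,
\[
\one_X'S\one_X=\sum_{l,m}\psi(\kappa^X_{lm}),\qquad\text{where }\kappa_{lm}^X=\sum_{j\in X}A_l(m,j),\quad\psi(u)=\min\{u(u-1),\Delta^2\}\le\Delta u.
\]
In Steps 2 and 3 we bound this truncated sum unconditionally. Each edge affects at most two of its terms.

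\emph{Step 2: small sets.} Let $|X|=\beta n$ with $0<\beta\le\beta_0$, and $t=24\log(1/\beta)/(\eps_1d)$. The variable $\kappa=\kappa^X_{lm}$ has mean at most $\mu=a\beta$. For $u\le a\sqrt\beta$ we have $t\psi(u)\le td\beta\le1$. For $u>a\sqrt\beta$ with $u\ge2$ we have $e^{t\psi(u)}\le e^{t\Delta u}\le\beta^{-u/4}$ and
\[
u(u-1)\PP(\kappa=u)\le\frac{\mu^u}{(u-2)!}\le\mu^2(3e\mu/u)^{u-2}\le\mu^2(3e\sqrt\beta)^{u-2}.
\]
Therefore
\[
\EE e^{t\psi(\kappa)}-1\le t\,\EE\psi(\kappa)e^{t\psi(\kappa)}\le t\mu^2(e+2\beta^{-1/2})\le5ta^2\beta^{3/2}.
\]
By (\ref{finner}), the truncated sum exceeds $\eps_1d|X|$ with probability at most $\exp\{-\frac t2d|X|(\eps_1-5\sqrt\beta)\}\le\beta^{6|X|}$. There are at most $\beta^{-2|X|}$ sets of this size, and $\beta^{|X|}\le1/n$. So, outside a further event of probability $n^{-3}$,
\begin{align}\label{small}
\one_X'S\one_X\le\eps_1d|X|\qquad\text{whenever }|X|\le\beta_0n.
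\end{align}

\emph{Step 3: all sets.} Fix any $X$. Let $\kappa=\kappa^X_{lm}$, $\xi=\psi(\kappa)-\EE\psi(\kappa)$ and $|t|=8/(\eps_2d)$. Truncation does not increase variance, so $\EE\xi^2\le4a^2b$ by (\ref{tail}). If $\kappa\le20b$, then $|t\xi|\le C/\eps_2$. Otherwise $|\xi|\le\kappa^2$ and $|t\xi|\le|t|\Delta\kappa\le\kappa$. Moreover
\begin{align}\label{far}
\EE[\kappa^4e^\kappa;\kappa>20b]\le\sum_{u>20}u^4\Big(\frac a{2b}\Big)^u\le Ca^2.
\end{align}
Hence $\EE e^{t\xi}\le1+t^2\EE\xi^2e^{|t\xi|}\le1+C_{\eps_2}t^2a^2b$. By (\ref{finner}), the truncated sum differs from its mean by more than $\eps_2nd$ with probability at most $2\exp(-4n+C_{\eps_2}n/r)\le2e^{-3n}$.

By (\ref{far}), that mean is within $Cnd/\Delta^2$ of $\one_X'(\EE S)\one_X$, which is within $3d$ of $\one_X'\cS\one_X$. A union bound shows that $q(X)=\one_X'(S-\cS)\one_X$ satisfies $|q(X)|\le2\eps_2nd$ for all $X$, outside a further event of probability $n^{-3}$. Now
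\[
2\one_X'(S-\cS)\one_Y=q(X\cup Y)+q(X\cap Y)-q(X\setminus Y)-q(Y\setminus X),
\]
and a bilinear form on the cube is extremal at sign vectors. It follows that
\begin{align}\label{cut}
|x'(S-\cS)y|\le16\eps_2nd\qquad\text{for all }x,y\in[-1,1]^n.
\end{align}
Taking $y=\one$ gives $\sum_i|D_i-\mathcal D_i|\le16\eps_2nd$. This proves the claims on $\tau$ and $w$, with $C\eps_2$ in place of $\eps$, and shows that $\tau\ge cd$.

\emph{Step 4: the quadratic form.} Let $\|x\|_*=1$, so that $\|x\|^2\le Cn$ and $\sum_iD_ix_i^2\le nd$. Let $y$ be $x$ with all entries of magnitude above $R^2$ set to zero. By (\ref{cut}) and (\ref{pop}),
\[
|y'(S-\cS)y|\le16R^4\eps_2nd,\qquad|x'\cS x-y'\cS y|\le\frac{2d}n\|x\|_1\|x-y\|_1\le\frac{Cnd}{R^2}.
\]
The set $X=\{i:|x_i|>R\}$ has at most $Cn/R^2\le\beta_0n$ elements. If $|x_i|>R^2$ and $j\notin X$, then $|x_ix_j|\le x_i^2/R$. Thus
\[
|x'Sx-y'Sy|\le\frac{2nd}R+\sum_{i,j\in X}S(i,j)|x_ix_j|.
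\]
Order $X$ by repeatedly removing a node of least $S$-degree within the remaining set. By (\ref{small}), $\sum_{j\succ i}S(i,j)\le\eps_1d$ for each $i\in X$. By Cauchy--Schwarz,
\[
\sum_{i\prec j}S(i,j)|x_ix_j|\le(\eps_1d\|x\|^2)^{1/2}\Big(\sum_jD_jx_j^2\Big)^{1/2}\le C\sqrt{\eps_1}\,nd.
\]
Altogether, $\|D_\tau^{-1}(S-\cS)\|_*=\|D_\tau^{-1/2}(S-\cS)D_\tau^{-1/2}\|\le C\sqrt{\eps_1}$.

\emph{Step 5: normalization.} Since $w_i,\bar w_i\ge cd$,
\begin{align}\label{root}
\sum_i(w_i^{-1/2}-\bar w_i^{-1/2})^2\le Cd^{-2}\sum_i|w_i-\bar w_i|.
\end{align}
With (\ref{pop}) this gives $\|D_\tau^{-1/2}\cS D_\tau^{-1/2}-\mathcal L\|_F\le C\sqrt{\eps_2}$. By (\ref{smooth}) and $|w_i-\bar w_i|\le Cw_i$,
\[
\|(D_\tau^{-1}\cS-\cP)x\|_*^2=\frac1{nd}\sum_i\frac{(w_i-\bar w_i)^2}{w_i}(\cP x)_i^2\le C\eps_2\|x\|_*^2.
\]
Together with Step 4, these prove the last two claims.
\end{proof}

The rows of $\sqrt n\hat U$ will be compared with
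\[
W_i=\frac{(SV\Sigma^{-1})(i,:)}{\sqrt{d(D_i+\bar\tau)}}.
\]
Replacing $(S,D_i)$ by $(\cS,\mathcal D_i)$ in this formula gives $\sqrt nU(i,:)$. Rotating $\hat U$ does not affect either algorithm.

\begin{lem}\label{lin}
Let $\delta\in(0,1)$, $M\ge1$, $n\ge C_{\delta,M}$ and $d\ge C_{\delta,M}h$. There is an event $\cG\subseteq\cH$ of probability at least $1-n^{-2}$ on which, after a rotation, $\|\hat U-U\|_F\le\delta$. Moreover the set
\[
\mathcal B=\{i:\ D_i>C_Md\ \text{ or }\ \|\sqrt n\hat U(i,:)-W_i\|>\delta\}
\]
satisfies $\EE[|\mathcal B|;\cG]\le ne^{-Mr}$.
\end{lem}
\begin{proof}
By Lemma \ref{row}(a), choose $C_M$ so that $\cG_i=\{\max(D_i,G_i)\le C_Md\}$ satisfies $\PP(\cH\setminus\cG_i)\le3e^{-4Mr}$. Choose a small $\gamma=\gamma(\delta,M)$. Take $s$ and $\zeta$ from Lemma \ref{row}(c) with $(\delta,M)$ replaced by $(c\gamma,4M)$, where $c$ is the constant in (\ref{witness}). Then choose $\eps\le\gamma/2$ small in terms of all these. Let $\cG$ be the intersection of $\cH_s$ with the event of Lemma \ref{conc}. We work on $\cG$.

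\emph{Step 1: a series.} By the Davis--Kahan theorem \cite[Lemma 5.1]{LR}, after a rotation,
\[
\|\hat U-U\|_F\le2\sqrt{2K}\,\|L_\tau-\mathcal L\|/\lambda_K(\mathcal L)\le C\eps.
\]
So $\hat\Sigma=\hat U'L_\tau\hat U=\Sigma+O(\eps)$, and $\|\hat\Sigma^{-1}\|\le\chi$ for a constant $\chi=\chi(K,c_0,\nu)$. We may assume $\chi\gamma\le1/2$.

Put $\hat V=\sqrt{nd}\,D_\tau^{-1/2}\hat U$, so that $P\hat V=\hat V\hat\Sigma$. By (\ref{root}) and Cauchy--Schwarz, the columns of $\hat V-V$ have $\ell_1$ norm $O(\sqrt\eps\,n)$. Since $\cP=V\Sigma V'\mathcal D_\tau/(nd)$, we get $\cP\hat V=V\tilde\Sigma$ with $\tilde\Sigma=\Sigma+O(\sqrt\eps)$. Iterating $\hat V=(V\tilde\Sigma+E\hat V)\hat\Sigma^{-1}$ gives
\begin{align}\label{series}
\hat V=\sum_{q\ge0}E^qV\tilde\Sigma\hat\Sigma^{-q-1}.
\end{align}
The entries of $V$ and $EV$ are bounded. So the first two terms add up to $V+EV\Sigma^{-1}=PV\Sigma^{-1}$, with entrywise error $O(\sqrt\eps)$.

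\emph{Step 2: clipping.} Let $g_0$ be a column of $V$, scaled by a constant so that $\|g_0\|_\infty\le1/2$, and let $g_1=Eg_0$. With $\mathrm{clip}$ denoting entrywise projection onto $[-1,1]$, define for $q\ge1$
\[
g_{q+1}=\mathrm{clip}(\gamma^{-1}Eg_q),\qquad x_{q+1}=\gamma^{-1}Eg_q-g_{q+1}.
\]
For $q\ge1$, induction gives $\|g_q\|_\infty\le1$, $\|g_q\|_*\le C\eps$, $\|x_{q+1}\|_\infty\le2/\gamma$, and
\begin{align}\label{unroll}
E^qg_0=\gamma^{q-1}g_q+\sum_{j=2}^q\gamma^{j-1}E^{q-j}x_j.
\end{align}
We claim that
\begin{align}\label{rare}
\PP(\cG,\ x_{q+1}(i)\ne0)\le5e^{-4Mr}\qquad\text{for all }i\in[n]\text{ and }q\ge1.
\end{align}

\emph{Step 3: proof of (\ref{rare}).} Delete all edges at $i$ in all layers, and mark the resulting objects, including $\tau$, by a superscript $(i)$. Set $P^{(i)}=0$ if $S^{(i)}=0$. The vector $g_0$ and the matrix $\cP$ are unchanged. The number $N_i$ of destroyed wedges is at most $2D_i+Q_i$. For $\|g\|_\infty\le1$,
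\[
((P-P^{(i)})g)(j)=\frac{((S-S^{(i)})g)(j)}{w_j}-\frac{w_j-w_j^{(i)}}{w_j}(P^{(i)}g)(j)
\]
has magnitude at most $2(w_j-w_j^{(i)})/w_j$. Also $0\le w_j^{(i)}\le w_j$ and $\sum_j(w_j-w_j^{(i)})=(1+\nu)N_i$. Hence $\|(P-P^{(i)})g\|_*^2\le CN_i/(nd)$. Clipping is $1$-Lipschitz for $\|\cdot\|_*$, and $\|E\|_*\le\gamma/2$. So
\[
\|g_{q+1}-g^{(i)}_{q+1}\|_*\le\tfrac12\|g_q-g_q^{(i)}\|_*+C\gamma^{-1}\sqrt{N_i/(nd)},
\]
and therefore $\|g_q-g_q^{(i)}\|_*\le C\gamma^{-1}\sqrt{N_i/(nd)}$ for every $q$.

On $\cG\cap\cG_i$ we have $Q_i\le G_i\max_l\kappa_{li}\le\eps C_Md^2$. By (H3), also $Q_i\le n^{1/4}d$ and $\max_jS(i,j)\le C(1+d/\sqrt n)$. For large $n$ and $d$ it follows that
\[
N_i\le\eps^2nd\qquad\text{and}\qquad N_i\max_jS(i,j)\le CC_M\eps d^2.
\]
For any vector $f$, Cauchy--Schwarz gives
\[
|(Pf)(i)|\le\frac{\sqrt{nd}}{w_i}\Big(\sum_j\frac{S(i,j)^2}{w_j}\Big)^{1/2}\|f\|_*\le\frac Cd\big(nd\max_jS(i,j)\big)^{1/2}\|f\|_*.
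\]
Consequently $|(P(g_q-g_q^{(i)}))(i)|\le C\sqrt{C_M\eps}/\gamma\le\gamma/4$ and $\|g^{(i)}_q\|_*\le C\eps/\gamma$. By (\ref{smooth}), $\|\cP g_q\|_\infty\le\gamma/2$.

If $x_{q+1}(i)\ne0$, then $|(Eg_q)(i)|>\gamma$, and so $|(Pg_q^{(i)})(i)|>\gamma/4$. In the notation of Lemma \ref{row}, this implies
\begin{align}\label{witness}
O_i+\langle A_i,y\rangle>c\gamma d,\qquad\text{where }y_{lm}=\sum_{j\ne i}A_l(m,j)|g_q^{(i)}(j)|.
\end{align}
The array $y$ does not depend on the edges at $i$. By (H2) and (\ref{smooth}), $\rho\sum y_{lm}\le C\eps d/\gamma+4a\le\zeta d$ on $\cG\cap\cG_i$. Lemma \ref{row}(c) now proves (\ref{rare}).

\emph{Step 4: summation.} Lemma \ref{row}(a) gives $\EE[w_i^2;\cG]\le Cd^2$. By (\ref{rare}) and Cauchy--Schwarz, $\EE[\|x_j\|_*^2;\cG]\le C\gamma^{-2}e^{-2Mr}$ for all $j\ge2$. By (\ref{unroll}), entrywise,
\[
\sum_{q\ge2}\chi^q|E^qg_0|\le2\chi^2\gamma+z,\qquad\text{where }z=\sum_{q\ge2}\sum_{j=2}^q\chi^q\gamma^{j-1}|E^{q-j}x_j|.
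\]
Here $\|z\|_*\le2\sum_{j\ge2}\chi^j\gamma^{j-1}\|x_j\|_*$, so Minkowski's inequality gives $\EE[\|z\|_*^2;\cG]\le C_\gamma e^{-2Mr}$. Consider the nodes at which $\cG_i$ fails, or at which $z(i)>\gamma$ for one of the $K$ choices of $g_0$. Their expected number on $\cG$ is at most $C_\gamma ne^{-2Mr}\le ne^{-Mr}$.

At every other node, (\ref{series}) gives $\hat V(i,:)=(PV\Sigma^{-1})(i,:)+O(\gamma+\sqrt\eps)$. Multiply by $\sqrt{w_i/d}$ and use $|\tau-\bar\tau|\le\eps d$. This yields $\|\sqrt n\hat U(i,:)-W_i\|\le C\sqrt{C_M}(\gamma+\sqrt\eps)\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{upper} and \ref{dc}]
For RDSoS let $\hat u_i$ and $u_i$ be the rows of $\sqrt n\hat U$ and $\sqrt nU$. For DC-RDSoS let them be the normalized rows. In both cases $\|\hat u_i-u_i\|\le C\sqrt n\|(\hat U-U)(i,:)\|$. The point $u_i$ depends only on $\ell(i)$, and its $K$ values are at least $\sqrt2$ apart.

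Apply Lemma \ref{lin} with a small $\delta$. On $\cG$, the K-means cost is at most $C\delta^2n$. So the centres $\hat c_i$ assigned to the nodes satisfy $\sum_i\|\hat c_i-u_i\|^2\le C\delta^2n$. Every community therefore has a node with $\|\hat c_i-u_i\|\le C\delta$. These $K$ centres are distinct, so they are all the centres. Thus
\begin{align}\label{km}
\text{the fitted centres lie within $C\delta$ of the population ones, and each node goes to a nearest centre.}
\end{align}
Fix $M=1$ and a small constant $\delta$. By (\ref{km}), a node $i\notin\mathcal B$ is labelled correctly if $\|W_i-\sqrt nU(i,:)\|\le\delta$. Apply Lemma \ref{row}(b) to $\one$ and to the scaled columns of $V$. It shows that $\PP(\cH,\ \|W_i-\sqrt nU(i,:)\|>\delta)\le Ce^{-cr}$. Hence $\EE[\hat f;\cG]\le Ce^{-cr}$, and Markov's inequality gives the stated bounds. Finally, $\hat f<1/n$ forces $\hat f=0$.
\end{proof}
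Statement (\ref{km}) also holds for any constant-factor approximation to K-means that assigns each row to a nearest centre. Theorems \ref{upper}, \ref{sharp} and \ref{dc} therefore hold for such approximations too.

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: large eigenvalues force a small cluster.} Let $\beta>0$ and $\tau>0$. Suppose that each of the $K$ leading eigenvalues satisfies
\begin{align}\label{big}
|\lambda|\ge\frac{2\beta}{2\beta+\tau}\qquad(\text{for }\tau=\infty:\ |\lambda|\ge2\beta).
\end{align}
We show that
\begin{align}\label{tiny}
\min_k|\mathcal E_k|\le256K\beta^{-4}\sum_iD_i^4.
\end{align}
Let $u$ be a column of $\hat U$ and $v=D_\tau^{-1/2}u$. Summing $|\lambda|(D_i+\tau)|v_i|\le\sum_jS(i,j)|v_j|$ over $i$ gives $2\beta\|v\|_1\le\sum_iD_i|v_i|$. Hence $\beta\|v\|_1\le\sum_{D_i>\beta}D_i|v_i|$, and
\[
\|u\|_1\le\sqrt{\beta+\tau}\,\|v\|_1+\sum_{D_i>\beta}|u_i|\le2\sum_{D_i>\beta}\frac{D_i}\beta|u_i|.
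\]
For $\tau=\infty$ the same final bound follows with $v=u$.

K-means maximizes $\sum_k\|\one_{\mathcal E_k}'\hat U\|^2/|\mathcal E_k|$. Call the maximum $\Gamma>0$. Any set $X$ can be a cluster, so $|\one_X'u|\le\sqrt{\Gamma|X|}$. Splitting by sign gives $\sum_{i\in X}|u_i|\le2\sqrt{\Gamma|X|}$. Apply this to the sets $\{i:2^j\beta<D_i\le2^{j+1}\beta\}$, $j\ge0$, whose sizes are at most $(2^j\beta)^{-4}\sum_iD_i^4$. We obtain $\|u\|_1^2\le256\,\Gamma\beta^{-4}\sum_iD_i^4$. The optimal partition also satisfies $\Gamma\min_k|\mathcal E_k|\le\sum_u\|u\|_1^2$, and (\ref{tiny}) follows.

The hypotheses of (a) and (b) force $n$ to be large when $c_\eta$ is small. By Lemmas \ref{glob} and \ref{row}(a) and Markov's inequality, $\sum_iD_i^4\le C_\eta nd^4$ with probability at least $1-\eta/3$. Then (\ref{tiny}) gives $\hat f\ge1-C_\eta(d/\beta)^4$. It remains to prove (\ref{big}) with $\beta/d$ large.

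By Assumption \ref{a2}, $\sum_l\|\tilde B_l\|_F^2\ge Kc_0T$. So there are $k,k'$ with $\tilde B_l(k,k')\ge c$ in at least $cT$ layers, which we call good. Choose $2K$ disjoint sets $\mathcal I_q\subset\mathcal C_k$ and $\mathcal J_q\subset\mathcal C_{k'}$, $q\in[K]$, each of size $\lfloor c_0n/(2K)\rfloor$.

\emph{Step 2: part (a).} Let $\sigma=\lfloor h/4\rfloor$, and note that $T^{-1/2}\le a\le\sqrt{\log n}$. For a good $l$ and $m\in\mathcal I_q$, the probability that $m$ has at least $\sigma$ neighbours in $\mathcal J_q$ in layer $l$ is at least
\[
(ca/\sigma)^\sigma e^{-2a}\ge(T\log n)^{-2\sigma}e^{-2a}\ge(nT)^{-1/2}e^{-2\sqrt{\log n}}.
\]
For each $q$ there are at least $cnT$ such pairs $(l,m)$, and they are independent. With probability $1-o(1)$, some pair succeeds for every $q$. In a fixed order, take the first successful pair and the set $X_q$ of its first $\sigma$ neighbours in $\mathcal J_q$. Call these $K\sigma$ edges selected, and put $X=\bigcup_qX_q$.

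Write $S=S^0+S^1$, where $S^0$ is the adjacency matrix of the cliques on $X_1,\dots,X_K$. Let $D_i^1$ be the row sums of $S^1$. For $i\in X$, $D_i^1$ counts the wedges from $i$ that use an unselected edge. Conditioning on the selection makes the selected edges present and imposes a decreasing event on the others. By Harris's inequality, the conditional mean of $\sum_{i\in X}D_i^1$ is at most
\[
|X|(d+a+2|X|\rho)\le4K\sigma d.
\]
The three terms count wedges in which no edge, only the first edge, or only the second edge is selected. So with probability at least $1-\eta/3$, $\sum_{i\in X}D^1_i\le\omega\sigma$, where $\omega=12Kd/\eta$. For $x=\sum_qt_q\one_{X_q}$ with $\sum_qt_q^2=1$ we then have
\[
x'Sx\ge\sigma(\sigma-1-\omega),\qquad x'D_\tau x\le\sigma(\sigma-1+\omega+\tau).
\]
For small $c_\eta$ we have $\sigma\ge2\omega+2$. By the Courant--Fischer theorem, (\ref{big}) holds whenever $2\beta\le(\sigma/2)\,\tau/(2\omega+\tau)$, including the case $\tau=\infty$.

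Finally, $\one'S\one=\sum_iQ_i$ has mean at least $cnd$ and, by (\ref{tail}) and (\ref{finner}), variance at most $8ndb$. So $\bar D\ge cd$ with probability $1-O(1/n)$. Then $\beta=c\eta\sigma$ works for all $\tau\ge\nu\bar D$, which proves (a).

\emph{Step 3: part (b).} Now let $\sigma=\lfloor\log n/(3\log\log n)\rfloor$. Call $(l,m)$ active if $l$ is good, $m\in\mathcal J_1$, and $m$ has a neighbour in $\mathcal I_2$ in layer $l$. By Chernoff's bound, with probability $1-o(1)$ there are $N\ge cnTa/b\ge cn/2$ active pairs.

Given the active pairs, the numbers of them adjacent to the nodes $i\in\mathcal I_1$ are independent, and they bound the $D_i$ from below. Since $N\rho\ge cr\ge c/2$, each of these numbers dominates a $\mathrm{Binomial}(N,c'/N)$ variable for a constant $c'>0$. It is therefore at least $\sigma$ with probability at least $(c'/\sigma)^\sigma e^{-2c'}\ge n^{-1/2}$. Hence, with probability $1-o(1)$, at least $n^{1/3}$ nodes have $D_i\ge\sigma$.

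By Lemma \ref{row}(a), also $\max_iD_i\le\log^2n$ with probability $1-o(1)$. The support of a row of $S$ then meets the supports of at most $\log^4n$ rows. So we can greedily choose $K$ rows with disjoint supports and $D_i\ge\sigma$. As $S$ has integer entries, each has norm at least $\sqrt\sigma$. For $\log^2n\le\tau<\infty$, the same rows of $L_\tau$ are orthogonal with norms at least $\sqrt\sigma/(2\tau)$. These norms bound the $K$-th singular values of $S$ and $L_\tau$ from below. Thus (\ref{big}) holds with $\beta=\sqrt\sigma/4$, which proves (b).

\emph{Step 4: part (c).} Form at least $c_0n$ disjoint pairs $(i,j)\in\mathcal C_1\times\mathcal C_2$. By Harris's inequality, $\PP(D_i=D_j=0)\ge(1-\rho^2)^{2n^2T}\ge e^{-4d}$. On this event, if $\mathrm{rank}(S)\ge K$, rows $i$ and $j$ of $\hat U$ vanish and one of the two nodes is misclassified. If $\mathrm{rank}(S)<K$, then $\hat f=1$. Summing over the pairs proves (c).
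\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $Y_i=(SZ)(i,:)$, so that $\|Y_i\|_1=D_i$. In the MLSBM we have $\cS Z=Z\Phi$, and $\bar w_i$ equals $\omega_k=\|\varphi_k\|_1+\bar\tau$ on $\mathcal C_k$. Also $V=Z\Xi$ with $\Xi=\mathrm{diag}(\sqrt{nd/(n_k\omega_k)})$. The identity $\cP V=V\Sigma$ gives $\Xi\Sigma^{-1}=\Phi^{-1}\mathrm{diag}(\omega_k)\Xi$. Hence $W_i=F(Y_i)$ and $\sqrt nU(i,:)=\mu_{\ell(i)}$.

\emph{Step 1: passing to a limit.} It suffices to prove the theorem along a further subsequence of any given subsequence. The functions $\Lambda_k(t/b)/r$ are entire, and bounded on compact subsets of $\mathbb C^K$ uniformly in $n$. By Montel's theorem we may assume that they converge locally uniformly to entire functions $\lambda_k$, which are convex on $\mathbb R^K$. We may also assume that $n_k/n$ and $\Phi/d$ converge. The limit of $\Phi/d$ is invertible, because $\Phi=\rho HZ'Z$. Its rows are $\varphi^\infty_k=\nabla\lambda_k(0)$. Then $F(dy)$ converges locally uniformly to a function $F_\infty(y)$. Put
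\[
\Gamma_{kj}(y)=\|F_\infty(y)-F_\infty(\varphi_k^\infty)\|-\|F_\infty(y)-F_\infty(\varphi_j^\infty)\|,\qquad
J_\infty=\min_{k\ne j}\inf\{\lambda_k^*(y):y\in\mathbb R_+^K,\ \Gamma_{kj}(y)\ge0\}.
\]
The conjugate $\lambda_k^*$ has compact sublevel sets and vanishes only at $\varphi^\infty_k$, where $\Gamma_{kj}<0$. So $J_\infty>0$.

\emph{Step 2: the constraint can be made strict.} Write $\Lambda_k(t)=\int(e^{\langle t,u\rangle}-1)\,\Pi_k(du)$, where $\Pi_k$ is a weighted sum of laws of Poisson vectors, restricted to $u\ne0$. Its mass is at most $aT\min(1,a)\le2r$. The density $f=d\Pi_j/d\Pi_k$ is at most $1/c_0$, and $\varphi_j=\int uf\,d\Pi_k$. So for all $t$,
\[
\langle t,\varphi_j\rangle-\Lambda_k(t)\le\int(f\log f-f+1)\,d\Pi_k\le Cr.
\]
Thus $J\le Cr$ and $J_\infty\le\lambda^*_k(\varphi_j^\infty)\le C$. Next, $4(x-1)-(x^2-1)\le1$ gives $4\lambda_k(t/2)-\lambda_k(t)\le2$, whence $\lambda_k^*(2y)\le4\lambda_k^*(y)+2$.

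The sign of $\Gamma_{kj}(y)$ is that of $g(y)=\langle y,v\rangle-\beta\sqrt{\|y\|_1+\tau_\infty}$, for some $v\in\mathbb R^K$, $\beta\in\mathbb R$ and $\tau_\infty>0$. Suppose $g(y)\ge0$ and $\lambda^*_k(y)<\infty$. If $\beta\le0$, then $g$ is concave on $\mathbb R_+^K$ and $g(\varphi_j^\infty)>0$, so $g>0$ on the segment $(y,\varphi_j^\infty]$. If $\beta>0$, then $g>0$ on $(y,2y]$. In both cases the convex function $\lambda_k^*$ is finite at the far end of the segment, so its limit at $y$ along the segment is at most $\lambda_k^*(y)$. Hence $J_\infty$ is unchanged if we require $\Gamma_{kj}(y)>0$.

\emph{Step 3: $J/r\to J_\infty$.} The conjugate of $\Lambda_k(t/b)/r$ is $I_n(y)=\Lambda_k^*(dy)/r$. It is infinite outside $\mathbb R_+^K$ and at least $\|y\|_1-C$. When finite convex functions converge pointwise to a finite limit, their conjugates epi-converge \cite[Theorems 7.17 and 11.34]{RW}. That is, $\liminf I_n(y_n)\ge\lambda_k^*(y)$ for every sequence $y_n\to y$, and $I_n(y_n)\to\lambda_k^*(y)$ for some such sequence. The first property, applied to near-minimizers, gives $\liminf J/r\ge J_\infty$. The second, with Step 2, gives $\limsup J/r\le J_\infty$. In particular $J\asymp r$.

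\emph{Step 4: large deviations.} We make the nodes conditionally independent by setting aside a small block, a standard device in lower bounds for block models. Let $p=\lfloor\min(r,\rho^{-1/2},\log n)\rfloor$, which tends to infinity. Split $[n]$ into $p$ blocks, each containing a nearly equal share of every community. For a block $X$ and $i\in X$, put
\[
\tilde Y_i=\sum_l\sum_{m\notin X}A_l(i,m)u_{lm},\qquad u_{lm}=\sum_{j\notin X}A_l(m,j)Z(j,:).
\]
Condition on the edges with no end in $X$. The $\tilde Y_i$, $i\in X$, are then independent. For $i\in X\cap\mathcal C_k$, the conditional log moment generating function at $t/b$ is
\begin{align}\label{cgf}
\sum_l\sum_{m\notin X}\log\big(1+B_l(k,\ell(m))\xi_{lm}\big),\qquad\xi_{lm}=e^{\langle t,u_{lm}\rangle/b}-1.
\end{align}
By (\ref{mgf}), $\rho^2\sum\EE\xi_{lm}^2\le C_t\rho r$. So replacing $\log(1+x)$ by $x$ changes (\ref{cgf}) by $O(\rho r)$ in $L^1$. By (\ref{finner}), the resulting sum has variance $O(\rho r)$. Its mean is $\Lambda_k(t/b)+o(r)$, because
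\[
\log\EE(1+\xi_{lm})=\sum_{j'}n_{j'}B_l(\ell(m),j')(e^{t_{j'}/b}-1)+O\big((\rho+1/p)a/b\big).
\]
Since $p\rho\to0$, (\ref{cgf}) divided by $r$ tends to $\lambda_k(t)$ in probability, simultaneously for all blocks.

A diagonal argument gives events $\mathcal A_X$, determined by the edges with no end in $X$, such that $\PP(\bigcap_X\mathcal A_X)\to1$ and the convergence at each rational $t$ is uniform over blocks and over outcomes in $\mathcal A_X$. Convexity extends this to every $t$. The limit $\lambda_k$ is finite and differentiable, so the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} applies along every sequence of such outcomes. Uniformly on $\mathcal A_X$, the conditional probability that $\tilde Y_i/d$ lies in a set $\mathcal O$ is therefore at most $\exp(-r\inf_{\mathcal O}\lambda_k^*+o(r))$ if $\mathcal O$ is closed, and at least this if $\mathcal O$ is open.

\emph{Step 5: counting errors.} Fix $\eps'\in(0,1/4)$, $M=2J_\infty+2$ and a small $\delta$. For $i\in X$ we have $\|Y_i-\tilde Y_i\|_1\le O_i+\langle A_i,y\rangle$, where $y_{lm}=\sum_{j\ne i}A_l(m,j)1\{m\in X\text{ or }j\in X\}$. By (H2), $\rho\sum y_{lm}=o(d)$. Lemmas \ref{row}(c) and \ref{lin} and Markov's inequality now show the following. With probability $1-o(1)$, all but $ne^{-(J_\infty+1)r}$ nodes satisfy $i\notin\mathcal B$ and $\|Y_i-\tilde Y_i\|_1\le\delta d$.

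For such a node in $\mathcal C_k$, put $\Gamma_i=\max_{j\ne k}\Gamma_{kj}(\tilde Y_i/d)$. By (\ref{km}), the node is labelled correctly if $\Gamma_i<-C_M\delta$, and wrongly if $\Gamma_i>C_M\delta$.

For small $\delta$, compactness of the sublevel sets gives $\lambda_k^*\ge J_\infty-\eps'$ on $\{\max_{j\ne k}\Gamma_{kj}\ge-C_M\delta\}$. By Step 4 and Markov's inequality, at most $ne^{-(J_\infty-2\eps')r}$ nodes are wrong, with probability $1-o(1)$. As $\eps'$ is arbitrary, this proves (a).

By Step 2, for small $\delta$ there are $k\ne j$ and a point $y$ with $\lambda_k^*(y)\le J_\infty+\eps'$ near which $\Gamma_{kj}>C_M\delta$. Fix one block $X$. On $\mathcal A_X$, the number of $i\in X\cap\mathcal C_k$ with $\Gamma_i>C_M\delta$ is conditionally binomial. Since $\log p=o(r)$, its mean is at least $ne^{-(J_\infty+2\eps')r}$. Under the hypothesis of (b) this tends to infinity if $\eps'$ is small. By Chebyshev's inequality, and after removing the exceptional nodes, at least $ne^{-(J_\infty+3\eps')r}$ nodes are wrong, with probability $1-o(1)$. The matching in (\ref{km}) makes $o(n)$ errors, so it is the best matching. This proves (b).
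\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
Here $(y\Phi^{-1})_1-(y\Phi^{-1})_2=(y_1-y_2)/(T\alpha^2\beta^2)$. By symmetry and Fenchel duality,
\[
J=\inf_{y_2\ge y_1}\Lambda_1^*(y)=\sup_{t\ge0}\{-\Lambda_1(-t,t)\}.
\]
Whatever its sign, each layer contributes $\frac\alpha2\sum_\pm(1\pm\beta)(e^{\alpha(\cosh t-1\mp\beta\sinh t)}-1)$ to $\Lambda_1(-t,t)$. This gives the formula. As $\alpha\to0$, $-\Lambda_1(-t,t)/(\alpha^2T)\to1-\cosh t+\beta^2\sinh t$. As $\alpha\to\infty$ with $t=u/(\alpha\beta)$, $-\Lambda_1(-t,t)/(\alpha T)\to1-\cosh u+\beta\sinh u$. These functions are concave and their limits have unique maximizers, so the maxima converge.
\end{proof}

\section{Two useful lemmas}\label{useful}
Let $\kappa$ be a sum of independent Bernoulli variables with mean at most $\mu$. Counting subsets gives, for integers $u\ge1$,
\begin{align}\label{tail}
\PP(\kappa\ge u)\le\mu^u/u!\le(e\mu/u)^u,\qquad\EE\kappa(\kappa-1)\le\mu^2,\qquad\mathrm{Var}(\kappa(\kappa-1))\le2\mu^2+4\mu^3.
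\end{align}
If $\mu\le a$, then for $s\ge0$ and $u\in\{1,2\}$,
\begin{align}\label{mgf}
\EE[e^{s\kappa/b};\kappa\ge u]\le C_s(a/b)^u.
\end{align}
For $a\le1$ this follows by summing (\ref{tail}). For $a>1$ it follows from $\EE e^{s\kappa/b}\le\exp(a(e^{s/b}-1))\le\exp(e^s)$.

Suppose each edge affects at most two of the variables $\xi_j$. Finner's inequality \cite{F}, and its second-order expansion, state that
\begin{align}\label{finner}
\EE\exp\Big(\frac12\sum_j\xi_j\Big)\le\prod_j(\EE e^{\xi_j})^{1/2},\qquad\mathrm{Var}\Big(\sum_j\xi_j\Big)\le2\sum_j\mathrm{Var}(\xi_j).
\end{align}
Rosenthal's inequality \cite{R} states that $\EE|\sum_j\xi_j|^q\le C_q\{(\sum_j\EE\xi_j^2)^{q/2}+\sum_j\EE|\xi_j|^q\}$ for independent centred $\xi_j$ and $q\ge2$. Harris's inequality \cite{H} states that two increasing functions of independent variables have nonnegative covariance.

\begin{lem}\label{glob}
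Let $d\ge1$ and $s\ge1$. The following event $\cH_s$ has probability at least $1-C_sn^{-3}$.
\begin{enumerate}
\item[(H1)] $\rho\sum_{l,m}e^{t\kappa_{lm}/b}1\{\kappa_{lm}\ge1\}\le C_tr$ for $t\in\{1,3s\}$.
\item[(H2)] $\rho\sum_{l,j}\kappa_{lj}g(j)\le4d\|g\|_1/n+4a$ for all $g\in[0,1]^n$.
\item[(H3)] $\max_{i,j}S(i,j)\le C(1+d/\sqrt n)$ and $\max_iQ_i\le n^{1/4}d$.
\end{enumerate}
We write $\cH$ for the event in (H1) with $t=1$.
\end{lem}
\begin{proof}
(H1) Split $\kappa_{lm}=\kappa^+_{lm}+\kappa^-_{lm}$ into the neighbours $j\ge m$ and $j<m$. Each of the two families is independent, and the summand is at most $\sum_\pm e^{2t\kappa^\pm_{lm}/b}1\{\kappa^\pm_{lm}\ge1\}$. By (\ref{mgf}), every fixed moment of these terms is $O(a/b)$. Also $N=nTa/b=r/\rho\ge n/2$. By Rosenthal's inequality with $q=8$, each of the two sums exceeds its mean by $N$ with probability at most $C_tN^{-4}$.

(H2) The number of edges touching a set $X$ has mean at most $aT|X|$. By Chernoff's bound it exceeds $2aT|X|+2n$ with probability at most $e^{-2n}$. The sum $\sum_l\sum_{j\in X}\kappa_{lj}$ is at most twice this number. Take a union bound over $X$ and integrate over the level sets of $g$.

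(H3) In each layer, merge the terms $m=i$ and $m=j$ of $\sum_mA_l(i,m)A_l(m,j)$. This bounds $S(i,j)$ by twice a sum of independent Bernoulli variables with mean at most $d/n$. By (\ref{tail}), that sum reaches $\lceil12+d/\sqrt n\rceil$ with probability at most $(e/\sqrt n)^{12}$. Next, (\ref{mgf}) gives $\sum_l\EE(\kappa_{li}(\kappa_{li}-1))^q\le C_qTa^2b^{2q-2}\le C_qd^q$ for integers $q\ge1$. By Rosenthal's inequality $\EE Q_i^{20}\le Cd^{20}$, so $\PP(Q_i>n^{1/4}d)\le Cn^{-5}$. Union bounds finish the proof.
\end{proof}

Fix a node $i$, and let $\mathcal F_i$ be generated by the edges not incident to $i$. For an array $y=(y_{lm})_{l\in[T],m\ne i}$ write
\[
\langle A_i,y\rangle=\sum_l\sum_{m\ne i}A_l(i,m)y_{lm},\qquad O_i=\sum_lA_l(i,i)\sum_{j\ne i}A_l(i,j).
\]
The variable $O_i$ counts the wedges from $i$ that begin with a loop.

\begin{lem}\label{row}
Let $d\ge1$ and $\delta\in(0,1)$.
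\begin{enumerate}
\item[(a)] For $x\ge C$, $\PP(\cH,\ \max(D_i,G_i)>xd)\le3e^{-xr/4}$.
\item[(b)] For deterministic $v\in[-1,1]^n$ and $n\ge C_\delta$, $\PP(\cH,\ |((S-\cS)v)(i)|>\delta d)\le Ce^{-c\delta^2r}$.
\item[(c)] For $M\ge1$ there are $s\ge1$ and $\zeta>0$, depending only on $\delta$ and $M$, with the following property. If $n\ge C_{\delta,M}$ and $y$ is $\mathcal F_i$-measurable with $0\le y_{lm}\le\kappa_{lm}$, then
\[
\PP\Big(\cH_s,\ \rho\sum y_{lm}\le\zeta d,\ O_i+\langle A_i,y\rangle>\delta d\Big)\le2e^{-Mr}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
By (\ref{mgf}) and independence of the layers,
\begin{align}\label{loop}
\log\EE e^{sO_i/b}\le C_sT\rho a/b=C_sr/n,\qquad\log\EE e^{G_i/b}\le CT(a/b)^2\le Cr.
\end{align}
For $\mathcal F_i$-measurable $y\ge0$ put $\Psi_s=\rho\sum(e^{sy_{lm}/b}-1)$. This is $\mathcal F_i$-measurable, so Chernoff's bound given $\mathcal F_i$ yields
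\begin{align}\label{chern}
\PP(\Psi_s\le ur,\ \langle A_i,y\rangle>xd)\le e^{(u-sx)r}.
\end{align}

(a) We have $D_i=O_i+\langle A_i,y\rangle$ with $y_{lm}=\sum_{j\ne i}A_l(m,j)$, and $\Psi_1\le Cr$ on $\cH$. Apply (\ref{loop}) and (\ref{chern}) with $s=1$.

(b) Let $y_{lm}=\sum_{j\ne i}A_l(m,j)v_j$. Then $|(Sv)(i)-\langle A_i,y\rangle|\le O_i$, and (\ref{loop}) with $s=8/\delta$ gives $\PP(O_i>\delta d/4)\le e^{-r}$.

The conditional mean $\bar y=\sum\Omega_l(i,m)y_{lm}$ is a linear form in independent edges, with coefficients at most $2\rho$ in magnitude and variance at most $4\rho d$. Its expectation is within $3d/n$ of $(\cS v)(i)$. By Bernstein's inequality, $|\bar y-(\cS v)(i)|\le\delta d/4$ except with probability $2e^{-c\delta^2d}$.

Finally, for $|t|\le1$,
\[
\log\EE\big[e^{t(\langle A_i,y\rangle-\bar y)/b}\,\big|\,\mathcal F_i\big]\le t^2\rho\sum(e^{|y_{lm}|/b}-1).
\]
The right side is $\mathcal F_i$-measurable and at most $Ct^2r$ on $\cH$. Chernoff's bound with $t=\pm c\delta$ proves (b).

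(c) Take $s=2(M+1)/\delta$. Use $e^x-1\le\sqrt x\,e^{3x/2}$, Cauchy--Schwarz and (H1). On the event in question they give $\Psi_s\le(s\zeta r)^{1/2}(C_{3s}r)^{1/2}\le r$ for small $\zeta$. By (\ref{loop}) and (\ref{chern}), the events $\{O_i>\delta d/2\}$ and $\{\Psi_s\le r,\ \langle A_i,y\rangle>\delta d/2\}$ each have probability at most $e^{-Mr}$.
\end{proof}

\end{document}
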